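\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LP}{\mathrm{LP}}

\title{One Qubit per Node Gives Half the Unlimited-Memory Capacity\\ of a Quantum Switch with Two-Party Requests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much throughput a quantum switch loses by having a small memory. The switch is slotted, requests involve two users, and qubits arrive and decohere independently at node-dependent rates. We give a polynomial-time scheduling algorithm that stores one qubit per node and stabilizes any fraction below $1/2$ of the capacity region that the switch would have with unlimited memory. This holds for every graph and for arbitrary rates, and no one-qubit policy can guarantee more than $1/2$. If all nodes have the same decoherence probability $\mu$ and generation probabilities at most $\lambda$, the constant becomes $\max\{1/2,\,2(1-\mu)/(3+2\lambda)\}$. This tends to $2/3$ as the slots become short, and $2/3$ is again optimal. Finally, we show that no fixed memory size is nearly optimal for all switches. For every $B$ there are four-node switches, with unequal decoherence rates, in which $B$ qubits per node support a fraction of the unlimited-memory region that is at most $11/12$ plus an arbitrarily small amount.
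\end{abstract}

\section{Introduction}

A quantum switch holds qubits that are entangled with remote users, and it connects two users by performing a swap on one qubit from each. The qubits arrive at random, they decay while they wait, and the memories that hold them are expensive. A designer therefore needs to know how to schedule the swaps efficiently, and how much throughput is lost by providing only a few memories.

Bhambay, Vasantam and Walton \cite{BVW} described the capacity region of a general switch through a Markov decision process with exponentially many states. Srikant \cite{Sri} asked for a polynomial-time algorithm that achieves a substantial part of this region when requests involve two users. His LP-based algorithm achieves a fraction $\Gamma_{\rm coh}$, which is large when buffers are large and decoherence is weak. It is not bounded away from zero. For identical nodes with generation probability $\lambda$ and decoherence probability $\mu$, it vanishes when $\mu\ge2\lambda$, and it is at most $\lambda/(2-\lambda)$ with one qubit per node. He also showed that, for fixed rates, this guarantee converges exponentially fast in the buffer size. Numerical work on total throughput \cite{VGNT} likewise suggests that little memory is needed. These results do not say how the capacity region itself depends on the memory in a general switch.

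For packet switches, simple matching rules achieve half of the capacity region for all traffic patterns \cite{WH,DP}. The closest results for perishable resources concern dynamic matching with abandonment \cite{AS}, which is the continuous-time counterpart of a switch with fixed edge weights. Arnosti and Simon \cite{ArS} obtained half of the offline optimum there for equal abandonment rates. Arnosti, Niazadeh, Nuti and Simon \cite{ANNS} did so for arbitrary rates. Both papers use unlimited queues. To our knowledge, $1/2$ is also the best known guarantee against the optimal causal policy on general graphs, even for equal rates. Approximating that policy's value within some fixed factor is NP-hard \cite{YV}. Limited storage was studied by Kessel, Saberi, Shameli and Wajc \cite{KSSW}. When only one type of item can wait, they showed that an inventory of one guarantees exactly half of the unlimited-inventory causal optimum. They also showed that an inventory of $B$ cannot guarantee more than $B/(B+1)$. This leaves open the possibility that the loss vanishes uniformly as $B$ grows.

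We work in the model of \cite{Sri}, with two-party requests, and compare a small-memory switch with the best causal policy for unlimited memory. Our results are as follows.
\begin{itemize}
\item \emph{One qubit gives one half.} For every graph and all rates, a polynomial-time algorithm that stores one qubit per node stabilizes any fraction below $1/2$ of the unlimited-memory region (Theorem~\ref{thm:main}). In particular, the same fraction of a switch's own capacity region is achievable for all buffer sizes. The frame length does not depend on the number of nodes, and we obtain an explicit queue-length bound. No one-qubit policy guarantees more than $1/2$ (Theorem~\ref{thm:tight}).
\item \emph{Equal decoherence gives two thirds for short slots.} If all nodes share a decoherence probability $\mu$, the constant is $\max\{1/2,\,2(1-\mu)/(3+2\lambda_{\max})\}$, where $\lambda_{\max}$ is the largest generation probability. It tends to $2/3$ as $\lambda_{\max},\mu\to0$, whatever the ratios between the rates. This limit is optimal for one qubit (Theorems~\ref{thm:main} and~\ref{thm:tight}).
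\item \emph{No fixed memory size suffices.} If decoherence rates may differ, then no buffer size $B$ guarantees more than $11/12$ of the unlimited-memory region, even on a path with four nodes (Theorem~\ref{thm:finite}).
\end{itemize}

The design of the algorithm follows \cite{ArS,ANNS}: one bounds the probability that a set of nodes has an item available, reverses these bounds to form an LP, prunes unused variables, and reads priorities from the tight constraints. Their analysis relies on every arrival being admitted. We prove an availability bound for buffers that block arrivals, in slotted time. We then show that a causal policy with \emph{unlimited} memory obeys the reverse inequality, with the same \emph{one-qubit} coefficients and a factor of two (Lemma~\ref{lem:outer}). This inequality charges all the traffic of an edge to its shorter-lived endpoint. With equal decoherence it holds at both endpoints, which leads to the constant $2/3$.

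\section{System Model and Problem Formulation}

The switch is a simple graph $G=(V,E)$ with $V=\{1,\dots,n\}$. Node $v$ has a generation probability $\lambda_v\in(0,1)$, a decoherence probability $\mu_v\in(0,1]$, and a buffer of size $B_v\in\{1,2,\dots,\infty\}$. We number the nodes so that
\[
\mu_1\le\mu_2\le\dots\le\mu_n .
\]
At the start of slot $t$, node $v$ holds $L_v(t)$ qubits and edge $e$ has $R_e(t)$ waiting requests. The slot proceeds as follows.
\begin{enumerate}
\item The scheduler picks a matching. An edge $e$ of the matching is served, written $S_e(t)=1$, if it has a request and both endpoints hold a qubit. Service consumes the request and the two qubits.
\item Each remaining qubit at $v$ is lost with probability $\mu_v$. Let $D_v(t)$ be the number lost.
\item A Bernoulli$(\lambda_v)$ number $Y_v(t+1)$ of qubits arrives at $v$, and $A_e(t)$ requests arrive at $e$.
\end{enumerate}
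Thus
\begin{align*}
R_e(t+1)&=R_e(t)-S_e(t)+A_e(t),\\
L_v(t+1)&=\min\Big\{B_v,\ L_v(t)-\sum_{e\ni v}S_e(t)-D_v(t)+Y_v(t+1)\Big\}.
\end{align*}
All generation and decoherence coins are independent. The request arrivals are i.i.d.\ over time and independent of these coins, with means $\nu_e$ and finite variances $\sigma_e^2$. A qubit counted by $Y_v(t)$ is \emph{new} in slot $t$, and it is \emph{old} in later slots. We take $L_v(0)=Y_v(0)$ and a fixed $\mathbf R(0)$. For a vector $\mathbf z$ indexed by edges we write $z_v=\sum_{e\ni v}z_e$.

\subsection{Capacity Regions and Memory Efficiency}

A \emph{causal} policy may use the whole history and its own randomness. The capacity region consists of all $\boldsymbol\nu\ge0$ for which some causal policy, given an endless supply of requests, achieves
\[
\liminf_{T\to\infty}\frac1T\sum_{t<T}\EE S_e(t)\ge\nu_e\qquad\text{for all }e\in E.
\]
It contains the region used in \cite{BVW,Sri}. We denote it by $\Lambda^B$ when every buffer has size $B$. A scheduler can ignore qubits, so the region for any choice of buffers lies in $\Lambda^\infty$. A policy \emph{stabilizes} $\boldsymbol\nu$ if the time average of $\sum_e\EE R_e(t)$ stays bounded.

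\medskip\noindent\textbf{Definition (Memory Efficiency).} The number $\gamma_B$ is the supremum of all $\alpha$ such that $\alpha\Lambda^\infty\subseteq\Lambda^B$ for every graph and all generation and decoherence probabilities.

\section{Proposed Algorithm and Its Achievable Throughput}

An \emph{arc} $i\to j$ is an ordered pair of adjacent nodes. It stands for pairing a qubit held at $i$ with an arrival at $j$. The arc is \emph{forward} if $i<j$.

\paragraph{Priority rules.} Each node $j$ has an ordered list of some of its neighbors, and a bit $h_j$ that records whether it holds a qubit. All bits start at $0$. The matching for slot $t$ is built in phases $j=1,\dots,n$. Phase $j$ does nothing unless $Y_j(t)=1$ and $j$ is still unmatched in this slot. In that case:
\begin{itemize}
\item if some $i$ on the list of $j$ has $h_i=1$, match $j$ to the first such $i$, along the arc $i\to j$, and set $h_i=h_j=0$;
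\item otherwise, set $h_j=1$.
\end{itemize}
After phase $n$, each bit $h_v$ is reset to $0$ with probability $\mu_v$, by decoherence. The rule ignores the request queues. It outputs a matching, and it takes $O(n+|E|)$ operations per slot.

The rule can be run with any buffers $B_v\ge1$, even if the scheduler sees only $\mathbf L(t)$ and cannot discard qubits. To see this, let $k$ be the value of $h_v$ after phase $n$ of slot $t-1$, and let $\ell\ge k$ be the number of qubits left at $v$ after service. Put $\pi(\ell)=1-(1-\lambda_v)\mu_v^\ell$. The pair $(h_v,Y_v(t))$ at the start of slot $t$ should be nonzero with probability $\pi(k)$, while $L_v(t)>0$ with probability $\pi(\ell)\ge\pi(k)$. When $L_v(t)>0$, declare the pair nonzero with probability $\pi(k)/\pi(\ell)$, and draw it from its law conditioned on being nonzero. Otherwise set it to zero. The simulated bits have the required law, and every matched node has a qubit.

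\paragraph{The reference chain and the LP.} Our reference chain is a one-qubit buffer that is never served. Its occupation probability evolves as $p\mapsto\lambda_v+(1-\theta_v)p$ and has fixed point $q_v$, where
\[
\theta_v=\lambda_v+\mu_v-\lambda_v\mu_v,\qquad q_v=\lambda_v/\theta_v\in(0,1).
\]
Let $b_v=-\ln(1-q_v)$, $b(H)=\sum_{i\in H}b_i$ and $\psi(b)=b/(1-e^{-b})$. For $i\in H\subseteq V$ define
\begin{equation}\label{eq:c}
c_i(H)=\frac{b_i}{\psi(b(H))},\qquad\text{so that}\qquad\sum_{i\in H}c_i(H)=1-e^{-b(H)}=1-\prod_{i\in H}(1-q_i).
\end{equation}
Fix $\epsilon\in(0,1]$. The algorithm uses rational numbers $\hat c_i(H)$, defined in Section~\ref{sec:solve}, with
\begin{equation}\label{eq:round}
(1-\epsilon/8)\,c_i(H)\le\hat c_i(H)\le c_i(H).
\end{equation}

For a vector $\mathbf x$ of arc rates, let $x_v$ be the total rate of the arcs that have $v$ at either end. Let $y_v=\sum_{j<v}x_{v\to j}$ be the rate at which $v$ is matched before its own phase. Define the affine functions
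\begin{equation}\label{eq:g}
g_{ij}(\mathbf x)=\begin{cases}
1-x_i/\lambda_i-y_j,& i<j,\\
(1-\mu_i)(1-x_i/\lambda_i)-y_i/q_i-y_j,& i>j.
\end{cases}
\end{equation}
When only forward arcs are used, all $y_v$ vanish and $g_{ij}=1-x_i/\lambda_i$. For a set of arcs $\mathcal A$, let $N_{\mathcal A}(j)=\{i:(i\to j)\in\mathcal A\}$. Given edge weights $w_{ij}\ge0$, let $\LP(\mathcal A)$ be the program
\begin{align}
\text{maximize}\quad&\sum_{(i\to j)\in\mathcal A}w_{ij}\,x_{i\to j}\notag\\
\text{subject to}\quad&\sum_{i\in H}x_{i\to j}\le\lambda_j\sum_{i\in H}\hat c_i(H)\,g_{ij}(\mathbf x),\qquad j\in V,\ \ \emptyset\ne H\subseteq N_{\mathcal A}(j),\label{eq:LP}\\
&\mathbf x\ge0,\qquad\mathbf x=0\text{ outside }\mathcal A.\notag
\end{align}

\paragraph{Proposed Scheduling Algorithm.} We distinguish two cases.
\begin{itemize}
\item[(E)] If all $\mu_v$ equal some $\mu$ and $2\lambda_{\max}+4\mu<1$, let $\mathcal A_0$ be the set of all arcs and let $\alpha=2(1-\mu)/(3+2\lambda_{\max})$. The inequality says exactly that this number exceeds $1/2$.
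\item[(G)] Otherwise, let $\mathcal A_0$ be the set of forward arcs and let $\alpha=1/2$.
\end{itemize}
Time is divided into frames of $T=\lceil8/(\epsilon\min_v\theta_v)\rceil$ slots. At the start of frame $k$, set $\mathbf w=\mathbf R(kT)$ and $\mathcal A=\mathcal A_0$, and do the following.
\begin{enumerate}
\item Find an optimal solution $\mathbf x^*$ of $\LP(\mathcal A)$. If it vanishes on some arcs of $\mathcal A$, delete them and repeat.
\item For each $j$, order $N_{\mathcal A}(j)$ so that every $H$ for which \eqref{eq:LP} is tight at $\mathbf x^*$ is a prefix.
\item Reset all bits to $0$ and run the priority rule with these lists for $T$ slots.
\end{enumerate}
The algorithm does not need to know $\boldsymbol\nu$.

\subsection{Solving the LP and Extracting the Priority Lists}\label{sec:solve}

Let $K=\lceil24/\epsilon\rceil$ and $\xi=1+1/K$. Choose rationals $\hat b_i\in[b_i,\xi b_i]$, and define
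\[
\psi_K(b)=\frac{b}{1-(1+b/K)^{-K}},\qquad\psi_K(0)=1,\qquad\hat c_i(H)=\frac{\hat b_i}{\xi\,\psi_K(\hat b(H))}.
\]

\begin{lemma}\label{lem:round}
The function $\psi_K$ is convex and strictly increasing on $[0,\infty)$, and \eqref{eq:round} holds.
\end{lemma}
\begin{proof}
With $z=1+b/K$ and $P(z)=1+z+\dots+z^{K-1}$, we have
\[
\psi_K=\frac{K}{z^{-1}+\dots+z^{-K}}=K\Big(z-1+\frac1{P(z)}\Big).
\]
The first form is strictly increasing. For $z\ge1$ we have $zP'\ge(K-1)P/2$ and $zP''\le(K-2)P'$. Hence $PP''\le2(P')^2$, so $1/P$ is convex.

Clearly $\psi\le\psi_K$, and $\psi$ is increasing with $\psi(\xi b)\le\xi\psi(b)$. Also
\[
\frac1{\psi_K(b)}=\int_0^1(1+bu/K)^{-K-1}du\ge\int_0^1e^{-\xi bu}du=\frac1{\psi(\xi b)},
\]
so $\psi_K\le\xi\psi$. It follows that $\xi^{-3}c_i(H)\le\hat c_i(H)\le c_i(H)$, and $\xi^{-3}\ge1-3/K\ge1-\epsilon/8$.
\end{proof}

\begin{lemma}\label{lem:lists}
Step 1 solves at most $2|E|+1$ programs, and their optimal values do not decrease. The orders in Step 2 exist. For rational input, both steps take time polynomial in $1/\epsilon$ and in the bit length of $(G,\boldsymbol\lambda,\boldsymbol\mu,\mathbf w)$.
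\end{lemma}
\begin{proof}
The feasible set contains $0$, and it is bounded by the constraints with $|H|=1$. Deleting arcs on which $\mathbf x^*$ vanishes leaves $\mathbf x^*$ feasible. This gives the first claim.

Fix $j$ and $\mathbf x\ge0$. Put $X(H)=\sum_{i\in H}x_{i\to j}$ and $\Psi(H)=\xi\psi_K(\hat b(H))$. Constraint \eqref{eq:LP} says that
\[
f(H):=\lambda_j\sum_{i\in H}\hat b_i\,g_{ij}(\mathbf x)-X(H)\Psi(H)\ge0.
\]
For sets $H,H'$ with union $U$ and intersection $J$,
\begin{align*}
f(H)+f(H')-f(U)-f(J)={}&X(J)\big[\Psi(U)+\Psi(J)-\Psi(H)-\Psi(H')\big]\\
&+X(H\setminus H')\big[\Psi(U)-\Psi(H)\big]+X(H'\setminus H)\big[\Psi(U)-\Psi(H')\big].
\end{align*}
Each bracket is nonnegative by Lemma~\ref{lem:round}, so $f$ is submodular. At the final $\mathbf x^*$, which is positive on $\mathcal A$, the right side is positive unless $H$ and $H'$ are nested. If both sets are tight, the left side is at most $0$. So the tight sets form a chain, and the orders exist.

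We use two results from \cite{GLS}. A rational submodular function can be minimized in oracle-polynomial time. A linear function can be maximized in polynomial time over a polytope that has a polynomial-time separation oracle and whose defining inequalities have polynomial bit length. Minimizing $f$ for each $j$ separates \eqref{eq:LP}, so Step 1 is polynomial. For Step 2, place $i$ before $l$ whenever the minimum of $f$ over sets that contain $i$ but not $l$ is zero.
\end{proof}

\subsection{Achievable Throughput}

The bits of different nodes can be strongly correlated. The following lemma limits this dependence: nothing that happens elsewhere makes a node more likely to be occupied than its reference chain.

\begin{lemma}[Conditional Availability]\label{lem:avail}
Run any priority rule, and consider an instant before or after one of its phases. Let $\mathcal G_i$ be generated by the matches made so far, with their slots and phases, and by the coins of nodes other than $i$ in the steps completed so far. Then
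\begin{equation}\label{eq:filter}
\PP(h_i=1\mid\mathcal G_i)\le q_i .
\end{equation}
Moreover, for every nonempty $H\subseteq V$ and every event $D$ determined by the matches made so far,
\begin{equation}\label{eq:avail}
\PP(D,\ h_i=1\text{ for some }i\in H)\ge\sum_{i\in H}\frac{c_i(H)}{q_i}\,\PP(D,\ h_i=1).
\end{equation}
\end{lemma}
\begin{proof}
Every bit $h_l$ with $l\ne i$ is $\mathcal G_i$-measurable. We prove \eqref{eq:filter} by induction over the steps, together with the stronger bound $(1-\mu_i)q_i$ from the start of each slot until phase $i$ begins. Both bounds hold initially.

\emph{Phase $j\ne i$.} The coin $Y_j(t)$ is independent of the past. Together with $\mathcal G_i$, it determines whether $j$ scans its list and reaches $i$. If it does, then $h_i=0$ after the phase. If it does not, then $h_i$ is unchanged and the outcome of the phase is determined by $\mathcal G_i$ and $Y_j(t)$. In that case the conditional probability is unchanged.

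\emph{Phase $i$.} There are three cases, and $\mathcal G_i$ determines which one occurs. If $i$ is already matched, then $h_i=0$. If $i$ is unmatched and no node on its list has bit $1$, then no match is made and $h_i$ becomes $\max\{h_i,Y_i(t)\}$. The conditional probability is then at most $\lambda_i+(1-\lambda_i)(1-\mu_i)q_i=q_i$. In the remaining case, a match occurs exactly when $Y_i(t)=1$. A match sets $h_i=0$. Its absence leaves the conditional probability unchanged, since $Y_i(t)$ is independent of the past.

\emph{Decoherence.} The conditional probability is multiplied by $1-\mu_i$. This completes the induction.

Now fix an order $\prec$ on $H$, and split the event in \eqref{eq:avail} according to the first node with bit $1$. Applying \eqref{eq:filter} to each $l\prec i$ in turn gives
\[
\PP(D,\ h_i=1,\ h_l=0\text{ for all }l\prec i)\ge\PP(D,\ h_i=1)\prod_{l\prec i}(1-q_l).
\]
We average over a random order, in the spirit of fair contention resolution \cite{FV}. Order the nodes by independent variables $U_l\in[0,1]$ with $\PP(U_l\le u)=(1-e^{-b_lu})/q_l$. Then
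\[
\EE\prod_{l\prec i}(1-q_l)=\int_0^1\frac{b_ie^{-b_iu}}{q_i}\prod_{l\in H\setminus\{i\}}e^{-b_lu}\,du=\frac{c_i(H)}{q_i}.
\]
Summing over $i$ proves \eqref{eq:avail}.
\end{proof}

It follows that a priority rule satisfies the reverse of \eqref{eq:LP} on prefixes, up to a boundary term.

\begin{lemma}\label{lem:rates}
Let $\bar x_{i\to j}$ be the expected number of matches along $i\to j$ in one frame, divided by $T$. For every nonempty prefix $H$ of the list of $j$,
\[
\sum_{i\in H}\bar x_{i\to j}\ge\lambda_j\sum_{i\in H}\hat c_i(H)\Big(g_{ij}(\bar{\mathbf x})-\frac\epsilon8\,g_{ij}(0)\Big).
\]
\end{lemma}
\begin{proof}
Number the slots of the frame $1,\dots,T$. Let $\mathbf x(t)$ be the vector of match probabilities in slot $t$, with associated quantities $x_v(t)$ and $y_v(t)$. Let $p_i(t)$ be the probability that $h_i=1$ after phase $n$ of slot $t$, with $p_i(0)=0$. Node $i$ ends the phases either matched or with bit $1$ exactly when it began the slot with bit $1$ or $Y_i(t)=1$. Hence
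\begin{equation}\label{eq:flow}
p_i(t)+x_i(t)=\lambda_i+(1-\theta_i)\,p_i(t-1).
\end{equation}
Summing over $t$ and using $p_i(T)\le q_i$ and $\theta_iT\ge8/\epsilon$, we get
\begin{equation}\label{eq:avgp}
\frac1T\sum_{t=1}^Tp_i(t)\ge\frac1T\sum_{t=1}^Tp_i(t-1)=\frac{\lambda_i-\bar x_i}{\theta_i}-\frac{p_i(T)}{\theta_iT}\ge q_i\Big(1-\frac{\bar x_i}{\lambda_i}-\frac\epsilon8\Big).
\end{equation}

Consider the start of phase $j$ in slot $t$. Let $D$ be the event that $j$ is still unmatched, so that $\PP(D^c)=y_j(t)$. Since $H$ is a prefix, this phase matches $j$ into $H$ exactly when $D$ holds, some bit in $H$ is $1$, and $Y_j(t)=1$. The coin $Y_j(t)$ has not yet been used. By \eqref{eq:avail}, \eqref{eq:round} and \eqref{eq:filter},
\[
\sum_{i\in H}x_{i\to j}(t)\ge\lambda_j\sum_{i\in H}\frac{\hat c_i(H)}{q_i}\PP(D,\ h_i=1)\ge\lambda_j\sum_{i\in H}\hat c_i(H)\Big(\frac{\PP(h_i=1)}{q_i}-y_j(t)\Big).
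\]
If $i<j$, the bit $h_i$ cannot rise again in this slot, so $\PP(h_i=1)\ge p_i(t)$. If $i>j$, then $\PP(h_i=1)\ge(1-\mu_i)p_i(t-1)-y_i(t)$. Average over $t$ and apply \eqref{eq:avgp}.
\end{proof}

We next bound what unlimited memory can do. As in \cite{AS}, causality enters through the fact that a stored qubit is exposed to decoherence. A node that wastes few qubits must therefore hold few on average.

\begin{lemma}[Outer Bound for Unlimited Memory]\label{lem:outer}
Let $\boldsymbol\nu\in\Lambda^\infty$. Then $\nu_v\le\lambda_v$ for all $v$. If $H$ is a nonempty set of neighbors of $j$ with $\mu_i\le\mu_j$ for all $i\in H$, then
\begin{equation}\label{eq:outer}
\sum_{i\in H}\nu_{ij}\le\lambda_j\sum_{i\in H}c_i(H)\Big(2-\frac{\nu_i}{\lambda_i}\Big).
\end{equation}
\end{lemma}
\begin{proof}
The inequalities define a closed set, and they are preserved when coordinates are decreased. It therefore suffices to prove them for the vector $\mathbf z$ of expected average service rates of a causal policy over a finite horizon starting at slot $0$. Clearly $z_v\le\lambda_v$.

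Let $\tau_v=(1-\mu_v)/\mu_v$, and let $o_v$ be the expected average number of old qubits at $v$. A qubit left after service is lost with probability $\mu_v$, and otherwise it is old in the next slot. Losses occur at rate at most $\lambda_v-z_v$. Hence
\begin{equation}\label{eq:old}
o_v\le\tau_v(\lambda_v-z_v).
\end{equation}
Put
\[
u=\frac1{\lambda_j}\sum_{i\in H}z_{ij}\le1,\qquad Q=\prod_{i\in H}(1-\lambda_i),\qquad m=\sum_{i\in H}\tau_i(\lambda_i-z_i),\qquad b=b(H).
\]

Charge each service between $j$ and $H$ to the slot in which the later of its two qubits was new. Both qubits are present at the start of that slot. The arrivals for a slot are independent of the old qubits in it. There are two kinds of charges.
\begin{itemize}
\item The qubit at $j$ is new. This happens at most once per slot. It requires an arrival at $j$, together with an arrival or an old qubit in $H$. By \eqref{eq:old}, its rate is at most $\lambda_j(1-Q+Qm)$.
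\item The qubit at $j$ is old. This requires an arrival in $H$, and it happens at most once for each old qubit at $j$. Its rate is at most $(1-Q)o_j\le(1-Q)\tau_j\lambda_j(1-u)$.
\end{itemize}
Thus $u\le1-Q+Qm+(1-Q)\tau_j(1-u)$. Rearranging and dividing by $Q$ gives
\begin{equation}\label{eq:u}
(1-u)\Big(1+\frac{Q^{-1}-1}{\mu_j}\Big)\ge1-m.
\end{equation}

Let $a_i=\lambda_i/(1-\lambda_i)$. Then $Q^{-1}=\prod_{i\in H}(1+a_i)$ and $e^{b_i}=1+a_i/\mu_i$. Since $\mu_i\le\mu_j\le1$, a term-by-term comparison of the expanded products shows that
\[
1+\frac{Q^{-1}-1}{\mu_j}\le\prod_{i\in H}\Big(1+\frac{a_i}{\mu_i}\Big)=e^{b}.
\]
So \eqref{eq:u} implies $u\le1-e^{-b}+e^{-b}m$. By convexity of the exponential,
\[
\tau_i\lambda_i\le\frac{a_i}{\mu_i}=e^{b_i}-1\le\frac{b_i}{b}(e^b-1)=e^b\,c_i(H).
\]
Hence $e^{-b}m\le\sum_{i\in H}c_i(H)(1-z_i/\lambda_i)$. Adding the identity in \eqref{eq:c} proves \eqref{eq:outer}.
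\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Consider any switch, with any buffer sizes $B_v\ge1$. Let $\alpha=\max\{1/2,\ 2(1-\mu)/(3+2\lambda_{\max})\}$ if all nodes have the same decoherence probability $\mu$, and let $\alpha=1/2$ otherwise. Suppose that $\frac{1+\epsilon}{\alpha}\boldsymbol\nu\in\Lambda^\infty$, where $\epsilon\in(0,1]$. Then the proposed algorithm stabilizes $\boldsymbol\nu$, and
\begin{equation}\label{eq:queue}
\limsup_{M\to\infty}\frac1M\sum_{k<M}\sum_e\nu_e\,\EE R_e(kT)\le\frac{nT+\sum_e\sigma_e^2}{\epsilon}.
\end{equation}
\end{theorem}
\begin{proof}
Fix a frame with weights $\mathbf w$, and any $\mathbf z\in\Lambda^\infty$. Put $\rho_i=z_i/\lambda_i\in[0,1]$.

\medskip\noindent\textit{Step 1: The value of the LP.} We show that $\LP(\mathcal A_0)$ has value at least $(1-\epsilon/8)\,\alpha\,\mathbf w\cdot\mathbf z$.

In case (G), put $x_{i\to j}=z_{ij}/2$ on forward arcs. Then $g_{ij}(\mathbf x)=(2-\rho_i)/2$. Every $i\in N_{\mathcal A_0}(j)$ has $\mu_i\le\mu_j$. Lemma~\ref{lem:outer} therefore gives \eqref{eq:LP} with $c$ in place of $\hat c$.

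In case (E), put $x_{i\to j}=\alpha z_{ij}/2$ on all arcs, and write $\lambda=\lambda_{\max}$. Then
\[
\frac{x_i}{\lambda_i}=\alpha\rho_i,\qquad y_j\le\frac{\alpha\lambda}2,\qquad\frac{y_i}{q_i}\le\frac{\alpha\rho_i\theta_i}2\le\frac{\alpha\rho_i(\lambda+\mu)}2 .
\]
Since $1-\mu=\alpha(3/2+\lambda)$, both lines of \eqref{eq:g} satisfy
\begin{align*}
g_{ij}(\mathbf x)&\ge(1-\mu)(1-\alpha\rho_i)-\frac{\alpha\rho_i(\lambda+\mu)}2-\frac{\alpha\lambda}2\\
&=\alpha\Big[\frac32-\rho_i+\frac{\lambda(1-\rho_i)+\mu\rho_i}2\Big]\ \ge\ \frac\alpha2\,(2-\rho_i).
\end{align*}
Now Lemma~\ref{lem:outer} applies to every set of neighbors of $j$. It again gives \eqref{eq:LP} with $c$ in place of $\hat c$.

In both cases $\mathbf x$ has objective value $\alpha\,\mathbf w\cdot\mathbf z$. The functions $g_{ij}$ are nonincreasing, and those of the arcs in $\mathcal A_0$ are nonnegative at $\mathbf x$. By \eqref{eq:round}, the vector $(1-\epsilon/8)\mathbf x$ is feasible for $\LP(\mathcal A_0)$.

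\medskip\noindent\textit{Step 2: The lists nearly attain this value.} Let $\mathcal A$ and $\mathbf x^*$ be the final arc set and solution, and let $W$ be the final LP value. Write \eqref{eq:LP} as $\Phi_{jH}(\mathbf x)\le\beta_{jH}$, where $\Phi_{jH}$ is linear and $\beta_{jH}=\lambda_j\sum_{i\in H}\hat c_i(H)g_{ij}(0)$. Let $d_{jH}\ge0$ be optimal dual variables, so that $\sum d_{jH}\beta_{jH}=W$.

Since $\mathbf x^*$ is positive on $\mathcal A$, complementary slackness shows that the objective equals $\sum d_{jH}\Phi_{jH}$ on all vectors supported in $\mathcal A$. It also shows that $d_{jH}>0$ only for tight sets $H$. These sets are prefixes, and for them Lemma~\ref{lem:rates} says that $\Phi_{jH}(\bar{\mathbf x})\ge(1-\epsilon/8)\beta_{jH}$. Since $\bar{\mathbf x}$ is supported in $\mathcal A$, Lemma~\ref{lem:lists} and Step 1 give
\begin{equation}\label{eq:weight}
\sum_{(i\to j)\in\mathcal A}w_{ij}\,\bar x_{i\to j}\ge(1-\epsilon/8)\,W\ge(1-\epsilon/4)\,\alpha\,\mathbf w\cdot\mathbf z .
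\end{equation}

\medskip\noindent\textit{Step 3: The drift over a frame.} Let $\hat S_e$ be the number of times that $e$ is scheduled in frame $k$, and let $\hat A_e$ be the number of requests that arrive at $e$ in that frame. A scheduled edge is served unless its request queue is empty. Hence
\[
R_e((k+1)T)\le(R_e(kT)-\hat S_e)^++\hat A_e .
\]
The coins used in frame $k$ are independent of $\mathbf R(kT)$. Apply \eqref{eq:weight} with $\mathbf z=(1+\epsilon)\boldsymbol\nu/\alpha$. As $(1-\epsilon/4)(1+\epsilon)\ge1+\epsilon/2$, we obtain
\[
\sum_eR_e(kT)\,\EE[\hat S_e\mid\mathbf R(kT)]\ge(1+\epsilon/2)\,T\sum_e\nu_eR_e(kT).
\]
Also $\sum_e\hat S_e^2\le nT^2/2$ and $\sum_e\EE\hat A_e^2\le T\sum_e\sigma_e^2+nT^2/2$. For $\mathcal V(\mathbf R)=\frac12\sum_eR_e^2$, it follows that
\begin{equation}\label{eq:drift}
\EE\big[\mathcal V(\mathbf R((k+1)T))-\mathcal V(\mathbf R(kT))\mid\mathbf R(kT)\big]\le-\frac{\epsilon T}2\sum_e\nu_eR_e(kT)+\frac T2\Big(nT+\sum_e\sigma_e^2\Big).
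\end{equation}
Taking expectations and summing over $k$ proves \eqref{eq:queue}. A queue with $\nu_e=0$ never grows, and the mean of any queue grows by at most $T$ within a frame. So the switch is stable.
\end{proof}

\section{Throughput Performance as a Function of Memory Size}

We first show that the constants in Theorem~\ref{thm:main} are optimal for one qubit. We then show that a constant loss remains for every finite buffer size. Both proofs use the fact that a long-lived unlimited buffer can absorb fluctuations in demand.

\begin{lemma}\label{lem:smooth}
Let $v$ have unlimited memory and receive at most one \emph{call} per slot. Suppose that the call indicator is a function of an ergodic Markov chain that does not involve $v$, and that its stationary mean is $\rho\le\lambda_v$. Then $v$ can answer calls, spending one qubit on each, at a long-run rate that tends to $\rho$ as $\mu_v\to0$.
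\end{lemma}
\begin{proof}
Divide time into blocks of $m$ slots. Answer the calls in each block with the qubits that arrived in the previous block. By the ergodic theorem, the stationary expectation of the smaller of these two counts is $\rho m-o(m)$. Decoherence removes at most $2m^2\mu_v$ of these qubits in expectation. Take $m$ large and then $\mu_v$ small.
\end{proof}

For $\delta\in(0,1)$, define $\gamma_1(\delta)$ in the same way as $\gamma_1$, but over the switches that have a common decoherence probability $\mu\le\delta$ and $\lambda_{\max}\le\delta$.

\begin{theorem}\label{thm:tight}
We have $\gamma_1=\dfrac12$ and $\dfrac{2(1-\delta)}{3+2\delta}\le\gamma_1(\delta)\le\dfrac23$.
\end{theorem}
\begin{proof}
Run the algorithm with simulated Bernoulli requests. By \eqref{eq:drift}, $\EE R_e(t)=O(\sqrt t)$, so the service rates are at least the request rates. This gives both lower bounds.

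For the upper bounds take a single edge $\{1,2\}$ with $\lambda_1=\lambda_2=\lambda$. The two examples below are slotted versions of systems studied in \cite{KSSW} and \cite{VGNT}. With unlimited memory, treat the arrivals at node $2$ as calls to node $1$. By Lemma~\ref{lem:smooth}, the service rate tends to $\lambda$ as $\mu_1\to0$, whatever the value of $\mu_2$.

Now let both buffers have size one, and let $z$ be the average service rate of any policy over a finite horizon. Equation \eqref{eq:flow} holds for the true occupancy after service. Summing it shows that the average number of old qubits at $i$ satisfies
\[
o_i\le(1-\mu_i)(\lambda-z)/\theta_i\le(1-\mu_i)(1-z/\lambda).
\]
Charging each service to the slot in which its later qubit was new gives $z\le\lambda^2+\lambda(o_1+o_2)$. If $\mu_2=1$, this yields $z/\lambda\le(1+\lambda)/2$. If $\mu_2=\mu_1$, it yields $z/\lambda\le(2+\lambda)/3$. Let $\mu_1\to0$ and then $\lambda\to0$.
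\end{proof}

On a single edge, memory only has to absorb independent arrivals. In a network, the scheduler may need to create long bursts of demand. A qubit held in reserve at one node can release a second node from reserve duty for a long time. A third node can make full use of those periods only if it has stored many qubits beforehand.

\begin{theorem}\label{thm:finite}
For every finite $B$ and every $\alpha>11/12$, there is a switch on a path with four nodes, with unequal decoherence probabilities, such that $\alpha\Lambda^\infty\not\subseteq\Lambda^B$. Hence $1/2\le\gamma_B\le11/12$ for every finite $B$.
\end{theorem}
\begin{proof}
The lower bound on $\gamma_B$ follows from Theorem~\ref{thm:main} as before. For the rest, the path has edges $sr$, $ru$ and $uv$. Set
\[
\lambda_u=\mu_u=a,\qquad\lambda_v=3a/4,\qquad\mu_r=1 .
\]
We will take $a$ small, then $\mu_s$ small, and then $\lambda_r$ and $\mu_v$ small. Given $\mu_s$, choose $\lambda_s$ so that $\prod_{k\ge0}(1-\lambda_s(1-\mu_s)^k)=1/2$. The product is at most $e^{-\lambda_s/\mu_s}$, so $\lambda_s\le\mu_s$.

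Give every qubit generated at $s$ a geometric lifetime, whether or not it is admitted or used. Let $I(t)$ indicate that some such qubit is within its lifetime in slot $t$. The process $I$ is independent of the coins at the other nodes. Moreover, $\PP(I(t)=1)\to1/2$, and $L_s(t)>0$ implies $I(t)=1$. We compare the two regions through the linear function
\[
F(\mathbf z)=\frac{z_{sr}+z_{ru}}{\lambda_r}+\frac{1-a}{a}\,z_{uv}.
\]

\medskip\noindent\textit{Step 1: An upper bound for buffers of size $B$.} Fix a policy. Let $\langle\cdot\rangle$ denote the expected average over the first $M$ slots, and let $z_e=\langle S_e\rangle$. Node $r$ is occupied exactly when $Y_r(t)=1$, which is independent of $(I(t),L_u(t))$. So
\begin{equation}\label{eq:f1}
\frac{z_{sr}+z_{ru}}{\lambda_r}\le\frac12+\big\langle\one\{I=0,\ L_u>0\}\big\rangle+o(1).
\end{equation}

Condition on $I(t)$ and on the history through the service in slot $t$. The expected change of $L_u$ is then at most $a-(1-a)S_{uv}(t)-a\one\{L_u(t)>0\}$. The expected change of $L_v$ is at most $3a/4-S_{uv}(t)$. Over any interval, the total change of either buffer is at least $-B$. The process $I$ switches from $0$ to $1$ only when a qubit is generated at $s$. Thus it has at most $1+\lambda_sM$ maximal intervals of each value, in expectation. Sum the changes of $L_u$ over the slots with $I=0$, and those of $L_v$ over the slots with $I=1$. This gives
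\begin{align}
(1-a)\big\langle\one\{I=0\}S_{uv}\big\rangle+a\big\langle\one\{I=0,\ L_u>0\}\big\rangle&\le a/2+B\lambda_s+o(1),\label{eq:f2}\\
\big\langle\one\{I=1\}S_{uv}\big\rangle&\le3a/8+B\lambda_s+o(1).\label{eq:f3}
\end{align}
Divide \eqref{eq:f2} and \eqref{eq:f3} by $a$, add \eqref{eq:f1}, and let $M\to\infty$. We obtain
\begin{equation}\label{eq:upper}
F(\boldsymbol\nu)\le\frac{11}8+\frac{2B\mu_s}a\qquad\text{for all }\boldsymbol\nu\in\Lambda^B .
\end{equation}

\medskip\noindent\textit{Step 2: A policy for unlimited memory, ignoring $r$.} The scheduler tracks $Z(t)\in\{0,1,2\}$ qubits at $u$. It calls $v$ if $Z(t)=2$, or if $Z(t)=1$ and $I(t)=1$. A call removes one tracked qubit. That qubit is used on $uv$ if $v$ answers, and it is ignored from then on otherwise. Any remaining tracked qubit decoheres as usual, and each arrival at $u$ is tracked. Together with the number of qubits of $s$ that are within their lifetimes, $Z$ forms an ergodic Markov chain.

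Suppose that $I$ were frozen at $1$. Then the stationary call rate would be $a$. Suppose instead that $I$ were frozen at $0$. Then the number of tracked qubits left after the call would be the reference chain of $u$. With $q=q_u=1/(2-a)$, we would have $\PP(Z\ge1)=q$ and call rate $\PP(Z=2)=q(1-a)a$.

In stationarity, $I$ is constant over the last $m$ slots with probability at least $1-2m\lambda_s$. Whatever its state and the value of $I$, the count $Z$ moves to $0$ with probability at least $a(1-a)$. So $Z$ forgets its past at a rate that does not depend on $\mu_s$. As $\mu_s\to0$, the stationary law of $(I,Z)$ therefore tends to the equal mixture of the two frozen laws. In particular,
\[
\PP(I=1\text{ or }Z\ge1)\to\frac{1+q}2,\qquad\text{call rate}\to\frac{a\,(1+q(1-a))}2<\lambda_v .
\]
For small $\mu_s$, Lemma~\ref{lem:smooth} shows that the rate of unanswered calls tends to $0$ as $\mu_v\to0$.

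\medskip\noindent\textit{Step 3: Serving $r$.} When $r$ is occupied, do not serve $uv$. Serve $sr$ if possible, and otherwise serve $ru$ with a tracked qubit if there is one. A qubit used in this way stays in the scheduler's records as a placeholder, with a simulated remaining lifetime. The process $(I,Z)$ and the calls are then exactly as in Step 2.

The expected numbers of placeholders at $s$ and $u$ are at most $\lambda_r/\mu_s$ and $\lambda_r/a$. When there are none, an arrival at $r$ is served whenever $I=1$ or $Z\ge1$. An answered call fails to serve $uv$ only if $r$ is occupied or the call removes a placeholder. Such failures have rate at most $2\lambda_r$. Letting $\lambda_r,\mu_v\to0$ and then $\mu_s\to0$, we obtain vectors in $\Lambda^\infty$ at which $F$ approaches at least
\[
\frac{1+q}2+\frac{(1-a)(1+q(1-a))}2 .
\]
This tends to $3/2$ as $a\to0$. For each fixed $a$, the bound \eqref{eq:upper} tends to $11/8$ as $\mu_s\to0$. Since $\frac32\alpha>\frac{11}8$, the theorem follows.
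\end{proof}

Theorem~\ref{thm:finite} does not contradict the exponential convergence in \cite{Sri}, where the rates are fixed before $B$ grows. It shows that the memory needed to approach $\Lambda^\infty$ cannot be bounded in terms of the accuracy and the graph alone.

\subsection{Numerical Comparison}

Consider identical nodes with unit buffers. The reference chain of \cite{Sri} then has availability $C=\lambda/(1-(1-\lambda)^2(1-\mu))$, and $\Gamma_{\rm coh}=(2C-1)^+$. Table~\ref{tab} evaluates the two guarantees for $\mu=0.1\lambda$, which is one of the regimes considered there. Theorem~\ref{thm:main} is most useful when memory is small or decoherence is strong. With large buffers and weak decoherence, $\Gamma_{\rm coh}$ can exceed $2/3$, and the algorithm of \cite{Sri} then has the better guarantee.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
$\lambda$&0.1&0.2&0.3&0.4&0.5\\
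\midrule
$\Gamma_{\rm coh}$ of \cite{Sri}&0.01&0.07&0.14&0.22&0.31\\
$\alpha$ of Theorem~\ref{thm:main}&0.62&0.58&0.54&0.51&0.50\\
\bottomrule
\end{tabular}
\caption{Guaranteed fractions with one qubit per node and $\mu=0.1\lambda$, rounded to two decimals.}\label{tab}
\end{table}

\section{Conclusion}

For two-party requests, the worst-case fraction of the unlimited-memory capacity region that one qubit per node can support is exactly $1/2$. With equal decoherence it tends to $2/3$ as the slots become short. Both constants are approached by priority lists that can be computed in polynomial time. With unequal decoherence, no fixed buffer size guarantees more than $11/12$.

We have not determined $\gamma_B$ for $B\ge2$. For equal decoherence, we do not know whether $2/3$ holds for all slot lengths, or whether a loss like that in Theorem~\ref{thm:finite} persists. Requests that involve three or more users also remain open.

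\end{document}
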